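# On the global solutions of robust matrix completion on the fixed rank manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the ground truth is the global solution of the $\ell_1$ robust matrix completion problem on the manifold of $n\times n$ matrices of rank $r$. No bound or incoherence constraint is placed on the variable. The ground truth has Gaussian factors with $r\le c\sqrt n$, each row has $d$ observed entries on average, and a random fraction $\varepsilon<1/2$ of the observations is corrupted. At the optimal sample size $d\ge C(r+\log n)$, the answer is decided by the magnitude of the outliers. If they are at most $cd/(\sqrt r\log(d/r))$, the ground truth is the unique global solution and the objective grows sharply around it. If they are at least $Cd/\sqrt r$, it remains a sharp local solution but is no longer global. At constant oversampling the two bounds agree up to a constant factor. As an application, we show that below the threshold the exact Riemannian augmented Lagrangian method converges linearly with a bounded penalty parameter, although the strict Robinson constraint qualification fails.

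## 1 Introduction

Nonsmooth optimization on Riemannian manifolds supplies models for many tasks in data analysis. A basic one is robust matrix completion (RMC) [4, 18]. Given the entries of $M\in\mathbb R^{n\times n}$ on a set $\Omega$, it asks for a solution of

$$
\min\ F(X):=\|P_\Omega(X-M)\|_1\qquad\text{s.t.}\quad X\in\mathcal M:=\{X\in\mathbb R^{n\times n}:\operatorname{rank}X=r\}. \tag{1.1}
$$

This problem is NP-hard already for $r=1$ [11].

Bao, Ding and Zhou [2] characterized the robust isolated calmness of the KKT mapping of nonsmooth manifold problems by a strict Robinson constraint qualification (M-SRCQ) and a second order sufficient condition. From these conditions they derived the local linear convergence of the Riemannian augmented Lagrangian method (ALM). On random instances of (1.1) they observed linear convergence and exact recovery. They could not verify their conditions there, and they left open whether the recovered matrix is the global solution. We study the following Bernoulli form of their instances.

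**Example 1.1 (Random RMC).** Let $X^*=LR^\top$, where $L,R\in\mathbb R^{n\times r}$ have independent standard normal entries. Each index belongs to $\Omega$ independently with probability $p=d/n$. Each index of $\Omega$ belongs to the corrupted set $S$ independently with probability $\varepsilon\in(0,1/2)$. The data are $M=X^*+E$, where $E$ is supported on $S$. The values of $E$ may depend on $L,R,\Omega$ and $S$ in any way.

The entries of $X^*$ have size $\sqrt r$, and $d/(2r)$ is essentially the oversampling rate.

Exact recovery is well understood for other formulations, such as convex relaxations [5, 20] and thresholding methods [7, 27]. Without outliers, order $r+\log n$ entries per row determine a generic matrix [23], and nuclear norm minimization has recently been shown to reach the optimal sample size for incoherent matrices [15, 29].

Much less is known about the nonconvex $\ell_1$ objective itself. Global optimality has been proved under restricted isometry conditions [6, 21], which entry sampling does not satisfy, and in special settings with additional constraints [6, 9]. Local optimality is studied in [12, 22]. The closest result is that of Gong, Lai and Ma [12]. For a fully observed incoherent matrix with corruption probability $O(1/\log n)$, they prove that the ground truth is a sharp local minimizer. They also point out that it cannot be a global minimizer for all outlier values. To our knowledge, the point at which global optimality is lost has not been located, even under full observation.

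A simple example shows the difficulty. Fix a row $i$ with an unobserved entry and a unit vector $x\in\mathbb R^r$. Obtain $V$ from $R$ by projecting its $j$-th row onto $x^\perp$ whenever $(i,j)\in\Omega$, and put

$$
X(s)=(L+se_ix^\top)V^\top . \tag{1.2}
$$

The observed entries of $X(s)$ do not depend on $s$, and they differ from those of $X^*$ by $O(d^2)$ in total. Yet $X(s)$ is unbounded as $s\to\infty$. So the level sets of $F$ are unbounded slightly above $F(X^*)$, and we cannot assume that a competitor of $X^*$ is bounded or incoherent.

Our main result, Theorem 4.2, holds with high probability when $d\ge C(r+\log n)$ and $r\le c\sqrt n$. It states that

$$
\|E\|_\infty\le \frac{c\,d}{\sqrt r\,\log(d/r)}\quad\Longrightarrow\quad F(X)-F(X^*)\ge c\min\{p\|X-X^*\|_1,\ d^2\}\quad\text{for all }X\in\mathcal M,
$$

and that $X^*$ is not a global solution if the outliers are at least $32d/(\varepsilon\sqrt r)$. Up to the factor $\log(d/r)$, the critical ratio of outlier size to entry size is therefore of the order of the oversampling rate. The sample size has the optimal order, and (1.2) shows that the cap $d^2$ cannot be raised.

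The main step is a structure theorem for all matrices of rank at most $r$ (Theorem 3.5). If such a matrix has mean error $\tau$ on $\Omega$, then, outside a few rows and columns, it arises from $X^*$ by moving the rows of the factors by $O(\tau)$ on average and adding a matrix of rank $O(\tau^2)$. Several tools are borrowed: sign pattern counting for low rank matrices [25], the contraction principle with the nuclear norm [8], maximal volume selection [13], and spectral sparsification [3].

Section 2 collects notation and sampling estimates, and Section 3 proves the structure theorem. The threshold is established in Section 4 and applied to the Riemannian ALM in Section 5. Section 6 lists what remains open.

## 2 Preliminaries and notations

For a matrix $A$, we write $A_i$ for its $i$-th row, regarded as a column vector, and $A_I$ for the submatrix of rows in $I$. We use the following notations.

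| Notation | Description |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm, or cardinality of a set |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | spectral, Frobenius and nuclear norms |
| $\Vert\cdot\Vert_1,\ \Vert\cdot\Vert_\infty$ | entrywise norms |
| $\Vert A\Vert_{2,1}$ | $\sum_i\lvert A_i\rvert$ |
| $\Vert Y\Vert_\Omega$ | $\sum_{e\in\Omega}\lvert Y_e\rvert$ |
| $\Omega_i,\ \Omega^j$ | observed positions in row $i$, in column $j$ |
| $\operatorname{clip}_b$ | projection onto $[-b,b]$ |
| $\ell,\ \lambda,\ q$ | $r+\log n$, $\ \log(d/r)$, $\ \lceil\log n\rceil$ |

The letters $C,c$ denote positive absolute constants that may change from line to line. Letter subscripts indicate dependence on parameters. We always assume

$$
n\ge C_0,\qquad r\le c_0\sqrt n,\qquad C_0\ell\le d\le n. \tag{2.1}
$$

Here $c_0$ is taken small and then $C_0$ large, depending on the fixed parameters of each statement. *With high probability* (w.h.p.) means with probability $1-O(n^{-3})$. Only a bounded number of such events are used.

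Let $\mathcal E$ have independent random signs on $\Omega$ and zeros elsewhere. Besides standard Gaussian and binomial tail bounds [26], we use the following results.

**(T1)** [24, 28] Any $m$ real polynomials of degree at most $\Delta$ in $N$ variables have at most $(C\Delta(1+m/N))^N$ sign patterns in $\{-,0,+\}^m$.

**(T2)** [16] A class of $[-1,1]$-valued functions of pseudo-d" "imension at most $v$, where $v\ge1$, has a $\kappa$-net of size $(C/\kappa)^{Cv}$ in $L^2$ of any probability measure, for $0<\kappa\le1$.

**(T3)** [19, Lemma 6.3 and Theorem 4.12] If $\psi$ is $1$-Lipschitz with $\psi(0)=0$, and $\mathcal Y$ is a bounded set of matrices, then

$$
\Big\|\sup_{Y\in\mathcal Y}\Big|\sum_e(\xi_e-\mathbb E\xi_e)\psi(Y_e)\Big|\Big\|_{L^q}\le4\Big\|\sup_{Y\in\mathcal Y}|\langle\mathcal E,Y\rangle|\Big\|_{L^q}.
$$

This holds for $\xi=1_\Omega$, and for $\xi=1_S$ conditionally on $\Omega$.

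**(T4)** [1] Let an $n\times n$ matrix have independent symmetric entries bounded by $1$, whose variances sum to at most $\sigma^2$ in each row and column. Then its spectral norm has $L^q$ norm at most $C(\sigma+\sqrt{\log n})$.

**(T5)** [3] For an $m$-dimensional subspace $H\subset\mathbb R^J$ there are weights $\omega_j\ge0$, at most $4m$ of them nonzero, such that $|x|^2\le\sum_j\omega_jx_j^2\le9|x|^2$ on $H$.

**Lemma 2.1.** *The following hold w.h.p.*

*(a) For $G\in\{L,R\}$, all singular values of $G$ lie in $[0.9\sqrt n,1.1\sqrt n]$, and $\|G_I\|^2\le C\sqrt{n|I|}$ for all $I$.*

*(b) For all $i,j$, we have $|\Omega_i|,|\Omega^j|\le2d$ and $\|R_{\Omega_i}\|,\|L_{\Omega^j}\|\le C\sqrt d$. Moreover $|\Omega\setminus S|\ge nd/4$.*

*(c) For all $Y$, we have $\|Y\|_\Omega\le p\|Y\|_1+C\sqrt d\,\|Y\|_*$.*

*Proof.* Parts (a) and (b) follow from Chernoff's inequality, the tail bounds for the extreme singular values of a Gaussian matrix, and union bounds. For (a), note that both $r$ and $\log\binom nm$ are at most $C\sqrt{nm}$ when $m\ge1$. For (c), apply (T3) with $\psi=|\cdot|$ to the unit ball of the nuclear norm. The right side is at most $C\sqrt d$ by (T4), and Markov's inequality completes the proof. ∎

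The next lemma limits how many large entries a structured matrix can hide from $\Omega$.

**Lemma 2.2.** *Fix $\kappa\in(0,1)$. W.h.p. the following holds for all sets of rows $I$, all $t_i\ge0$, all $k\ge0$, and all $Y=AR^\top+Z$ with $\operatorname{rank}Z\le k$. The set $\mathcal T=\{(i,j):i\in I,\ |Y_{ij}|>t_i\}$ satisfies*

$$
p|\mathcal T|\le4|\mathcal T\cap\Omega|+\kappa d|I|+C_\kappa nk .
$$

*The transposed statement, with $L$ in place of $R$, also holds.*

*Proof.* Fix $R$, $I\ne\emptyset$ and $k\le n$. The sets $\mathcal T$ are defined by polynomials of degree four in $N=(r+1)|I|+2nk$ variables. By (T1), they have at most $C_\kappa^Ne^{\kappa m/32}$ traces on any $m$ indices. Let $\Omega'$ be an independent copy of $\Omega$. Jensen's inequality gives

$$
\mathbb E\max_{\mathcal T}e^{p|\mathcal T|/4-|\mathcal T\cap\Omega|}\le\mathbb E\max_{\mathcal T}e^{|\mathcal T\cap\Omega'|/4-|\mathcal T\cap\Omega|}.
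$$

Given $1_\Omega+1_{\Omega'}$, each exponential on the right has expectation at most one, since $(e^{1/4}+e^{-1})/2<1$. The right side is therefore bounded by the expected number of traces on $\Omega\cup\Omega'$, which is at most $C_\kappa^Ne^{\kappa d|I|/8}$. Apply Markov's inequality with failure probability $n^{-10|I|}$, take a union bound over $I$ and $k$, and use $d\ge C_0\ell$. ∎

## 3 The structure of low rank matrices that fit the observations

Outliers play no role in this section. We first describe the matrices of rank at most $r$ that are close to $X^*$ in most entries, and then pass to the observed entries.

### 3.1 Three properties of Gaussian factors

The first lemma says that projections of the rows of a Gaussian matrix have no sparse representation in a small dictionary, however ill-conditioned the dictionary is.

**Lemma 3.1.** *Let $c_1=e^{-18}/10$. For each integer $K_0\ge1$ there is $\delta_1(K_0)\in(0,1/8)$ such that the following holds w.h.p. for $G\in\{L,R\}$. Let $1\le h\le r$, let $O\in\mathbb R^{h\times r}$ have orthonormal rows, let $\Theta\in\mathbb R^{h\times K_0h}$, and let $|J|\ge3n/4$. Suppose that*

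$$
OG_j=\Theta x_j+f_j\qquad(j\in J),
$$

*where the vectors $x_j$ have at most $\delta_1K_0hn$ nonzero entries in total. Then $\sum_{j\in J}|f_j|^2\ge c_1^2hn$.*

*Proof.* Call a set $T$ of columns of $\Theta$ small if $|T|\le8\delta_1K_0h$. Choose $\delta_1$ so that every small set has at most $h/2$ elements and there are at most $e^h$ small sets. For a small set of independent columns, put $M_T=(\mathrm{Id}-\Pi_T)O$, where $\Pi_T$ projects onto their span. If the conclusion fails, Markov's inequality gives at least $n/2$ indices $j$ with $\min_T|M_TG_j|\le3c_1\sqrt h$.

For fixed $(O,\Theta)$, the variable $|M_TG_j|^2$ is chi-square with at least $h/2$ degrees of freedom. Thus

$$
\mathbb P\big(\min_T|M_TG_j|\le4c_1\sqrt h\big)\le e^h(10c_1)^{h/2}=e^{-8h}.
$$

The probability that this occurs for $n/2$ indices is at most $2^ne^{-4hn}\le e^{-3hn}$.

To make the estimate uniform, let $g_T$ be the Gram determinant of the columns in $T$. Both $g_T$ and the entries of $g_TM_T$ are polynomials of degree at most $h+1$ in the $N\le2K_0hr$ entries of $(O,\Theta)$. Partition the parameters by the signs of all $g_T$ and all $g_T((M_T)_{ab}-s)$ with $s\in n^{-2}\mathbb Z\cap[-1,1]$. By (T1) and (2.1), there are at most $e^{CN(h+\log n)}\le e^{hn}$ cells.

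Within one cell, the same sets $T$ are independent, and each $M_TG_j$ varies by at most $rn^{-2}|G_j|\le c_1$. A union bound over $h$ and over one admissible parameter from each cell finishes the proof. ∎

The second lemma bounds the correlation of $LB^\top$ with clipped matrices of low rank.

**Lemma 3.2.** *Let $\mathcal Y_k$ consist of the matrices $(\operatorname{clip}_{\sigma_j}Z_{ij})$, where $\operatorname{rank}Z\le k$ and the $\sigma_j$ are positive integers with $\sum_j\sigma_j^2\le4n$. Fix $\kappa\in(0,1)$. W.h.p., for all $k\ge0$, $Y\in\mathcal Y_k$ and $B\in\mathbb R^{n\times r}$,*

$$
\langle Y,LB^\top\rangle\le n^{3/2}\big(\kappa\|B\|_F+C_\kappa\sqrt k\,\|B\|\big).
$$

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Each $Y\in\mathcal Y_k$ has $\|Y\|_F\le2n$, and there are at most $4^n$ choices of $\sigma$. For fixed $\sigma$, the functions $(i,j)\mapsto Y_{ij}/\sigma_j$ have pseudo-dimension at most $Cnk$ by (T1). Apply (T2) with the measure proportional to $\sigma_j^2$. It gives a $(\kappa n/4)$-net of $\mathcal Y_k$ in Frobenius norm, of size $e^{C'_\kappa nk}$. Passing to the net costs at most $\frac\kappa2n^{3/2}\|B\|_F$.

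For a net point $Y$, consider the supremum of $\langle Y,LB^\top\rangle$ over $\frac\kappa2\|B\|_F+C_\kappa\sqrt k\|B\|\le1$. Its mean is at most $4n\sqrt r/\kappa\le n^{3/2}/2$. As a function of $L$, it has Lipschitz constant at most $2n/(C_\kappa\sqrt k)$. So it exceeds $n^{3/2}$ with probability at most $e^{-C_\kappa^2nk/32}$. For large $C_\kappa$ this allows a union bound over the net and over $k$. ∎

From now on put

$$
\delta_0=\delta_1(4),\qquad \eta_0=c_1/2,\qquad K_1=4\sqrt2/c_1 .
$$

The third lemma shows that a matrix of rank $k$ can cancel only $O(k)$ directions of $R$, even if a small fraction of the entries is ignored.

**Lemma 3.3.** *The following and its transpose hold w.h.p. Let $Y=A(R+B)^\top+Z$, where $\operatorname{rank}Z\le k$ and $\|B_J\|\le\eta_0\sqrt n$ for a set $J$ with $|J|\ge3n/4$. Suppose that for each $i$ in a set $I$, at most $\delta_0n$ indices $j\in J$ have $|Y_{ij}|>t_i$, where $t_i\ge0$. Then some subspace $P\subset\mathbb R^r$ of dimension at most $4k$ satisfies*

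$$
\operatorname{dist}(A_i,P)\le K_1t_i\qquad(i\in I).
$$

*Proof.* By compactness of the set of subspaces we may assume $t_i>0$. After scaling rows we may assume $t_i=1$. Put $m=\max\{4k,1\}$ and $h=\max\{k,1\}$. If the vectors $A_i$, $i\in I$, span fewer than $m$ dimensions, take their span for $P$.

Otherwise choose $m$ of them that span the largest volume. Let $\tilde A,\tilde Y,\tilde Z$ be the corresponding submatrices. Let $\rho$ be the least distance from a chosen row to the span of the other chosen rows, and let $P$ be that span. Maximality gives $\operatorname{dist}(A_i,P)\le\rho$ for all $i\in I$. It remains to bound $\rho$.

The diagonal entries of $(\tilde A\tilde A^\top)^{-1}$ are at most $\rho^{-2}$. Hence more than $m/2$ singular values of $\tilde A$ are at least $\rho/\sqrt2$. Their left singular space contains an $h$-dimensional subspace orthogonal to the columns of $\tilde Z$. So there is $\Theta\in\mathbb R^{h\times m}$ such that $\Theta\tilde Z=0$, $\|\Theta\|\le\sqrt2/\rho$, and $O=\Theta\tilde A$ has orthonormal rows. Then

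$$
OR_j=\Theta\tilde Ye_j-OB_j .
$$

Split $\tilde Ye_j$ into the entries of modulus greater than one and a remainder of norm at most $2\sqrt h$. Lemma 3.1 with $K_0=4$ gives $c_1\le2\sqrt2/\rho+\eta_0$, that is, $\rho\le K_1$. ∎

### 3.2 Matrices close to the ground truth in most entries

In the next theorem nothing is assumed about the size of the exceptional entries.

**Theorem 3.4.** *There are absolute constants $\delta_2,C>0$ such that the following holds w.h.p. Let $0<\delta\le\delta_2$, $t\ge0$ and $\operatorname{rank}X\le r$. Suppose that at most $\delta^2n^2$ entries of $D=X-X^*$ exceed $t$ in modulus. Then there are sets $I,J$ with $|I^c|,|J^c|\le\delta n$ and a representation*

$$
X=(L+A)(R+B)^\top+Z \tag{3.1}
$$

*with $\|A_I\|_F+\|B_J\|_F\le Ct\sqrt n$ and $\operatorname{rank}Z\le Ct^2$.*

*Proof.* Let $I$ and $J$ be the rows and the columns in which at most $\delta n$ entries of $D$ exceed $t$. Then $|I^c|,|J^c|\le\delta n$. For small $\delta_2$, Lemma 2.1(a) shows that the singular values of $L_I$ and $R_J$ are at least $\sqrt{n/2}$.

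*Step 1: a family of representations.* Write $X=UV^\top$ with $U,V\in\mathbb R^{n\times r}$. Let $\Gamma$ minimize $\|V_J\Gamma-R_J\|_F$ and put $\hat B=V\Gamma-R$, so that $\hat B_J^\top V_J=0$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\hat B_J/\sqrt n$, padded with zeros. Define

$$
k=|\{a:s_a>\eta_0\}|,\qquad\beta_m^2=\sum_{a>m}s_a^2 .
$$

On $\ker\Gamma$ we have $\hat B=-R$, so $\dim\ker\Gamma\le k$. Consequently, for some $\hat A$, the matrix $X-(L+\hat A)(R+\hat B)^\top$ has rank at most $k$.

Fix $m\ge k$. Obtain $B$ from $\hat B$ by projecting out the first $m$ right singular vectors of $\hat B_J$. Then

$$
\|B_J\|=s_{m+1}\sqrt n,\qquad\|B_J\|_F=\beta_m\sqrt n,\qquad B_J^\top(R+B)_J=0. \tag{3.2}
$$

The matrix $D-LB^\top$ equals $\hat A(R+B)^\top$ plus a matrix of rank at most $2m$. If $\delta\le\delta_0/2$, it satisfies the hypothesis of Lemma 3.3 with

$$
t_i=t+\sqrt{2/(\delta_0n)}\,|B_JL_i| .
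$$

Project the rows of $\hat A$ onto the resulting space $P^\perp$, and call the result $A$. This gives (3.1) with

$$
\operatorname{rank}Z\le10m,\qquad\|A_I\|_F\le C(t+\beta_m)\sqrt n. \tag{3.3}
$$

In Steps 2 and 3, all $n\times n$ matrices are restricted to $I\times J$ and, where needed, extended by zero. There $D=Y+Z$, where

$$
Y=A(R+B)^\top+LB^\top,\qquad\|Y\|_F\le Cn(t+\beta_m). \tag{3.4}
$$

*Step 2: the small singular values.* We claim that

$$
\beta_m^2\le C_3(t^2+ms_{m+1}^2)\qquad\text{for all }m\ge k. \tag{3.5}
$$

We may assume $\beta:=\beta_m>t$. By (3.2),

$$
\langle Y,LB^\top\rangle=\|L_IB_J^\top\|_F^2\ge n^2\beta^2/2 .
$$

Hence $b:=\|Y\|_F/n$ lies between $\beta/\sqrt2$ and $C\beta$. Put $\sigma_j=\max\{1,\lceil|Ye_j|/(b\sqrt n)\rceil\}$, so that $\sum_j\sigma_j^2\le4n$. For a constant $K\ge2$, and assuming $\delta\le K^{-2}$, define

$$
\bar Z_{ij}=\operatorname{clip}_{2Kb\sigma_j}(-Z_{ij}),\qquad T_j=\{i\in I:|D_{ij}|>t\text{ or }|Y_{ij}|>Kb\sigma_j\}.
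$$

Then $|T_j|\le2n/K^2$. For $i\notin T_j$ no clipping occurs, and $|\bar Z_{ij}-Y_{ij}|\le t$. On $T_j$, the $j$-th column of $\bar Z-Y$ has norm at most $4b\sigma_j\sqrt n$, while $\|L_{T_j}\|\le CK^{-1/2}\sqrt n$ by Lemma 2.1(a). Summing over the columns gives

$$
|\langle\bar Z-Y,LB^\top\rangle|\le2n^2t\beta+CK^{-1/2}n^2\beta^2 .
$$

Fix $K$ so that the last term is at most $n^2\beta^2/8$. Since $\bar Z/(2Kb)\in\mathcal Y_{10m}$, Lemma 3.2 yields

$$
\tfrac38\beta^2-2t\beta\le n^{-2}\langle\bar Z,LB^\top\rangle\le2Kb\big(\kappa\beta+C_\kappa\sqrt{10m}\,s_{m+1}\big).
$$

As $b\le C\beta$, a small absolute $\kappa$ gives (3.5).

*Step 3: the large singular values.* Let $k\ge1$ and $m=2^uk$ for a fixed integer $u\ge0$. We claim that if $\delta\le\delta_1(48\cdot2^u)$, then

$$
k\le C_4(t^2+\beta_m^2), \tag{3.6}
$$

where $C_4$ does not depend on $u$.

Let $H\subset\mathbb R^J$ be spanned by the rows of $Z$, the all-ones vector, and the vector $(|Ye_j|)_{j\in J}$. Its dimension is at most $12m$. Let $\omega$ be the weights from (T5), with support $N_0$ of size at most $48m$. Then

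$$
\sum_j\omega_j\le9n,\qquad\sum_j\omega_j|Ye_j|^2\le9\|Y\|_F^2 .
$$

Weighted least squares defines a linear map $\Psi:\mathbb R^{N_0}\to H$ such that $\Psi(z|_{N_0})=z$ for $z\in H$, and $|\Psi y|^2\le\sum_j\omega_jy_j^2$ for all $y$.

For $i\in I$, let $x_i$ consist of the entries of $D_i|_{N_0}$ that exceed $t$ in modulus. By the definition of $J$, these vectors have at most $\delta n|N_0|$ nonzero entries in total. Since $Z_i\in H$,

$$
D_i=\Psi x_i+f_i,\qquad f_i=\Psi(D_i|_{N_0}-x_i)-\Psi(Y_i|_{N_0})+Y_i ,
$$

and $(\sum_i|f_i|^2)^{1/2}\le3nt+4\|Y\|_F$.

Next, $\hat B_J^\top V_J=0$ gives $\hat B_J^\top D_i=\hat B_J^\top\hat B_JL_i$. Let the rows of $O$ be the first $k$ right singular vectors of $\hat B_J$. It follows that $OL_i=WD_i$ for a matrix $W$ independent of $i$ with $\|W\|\le1/(\eta_0\sqrt n)$. Lemma 3.1, with $\Theta=W\Psi$ padded by zero columns, gives $c_1^2kn\le\sum_i|Wf_i|^2$. Together with (3.4), this proves (3.6).

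*Step 4: conclusion.* Apply (3.5) at $2m$ and use $ms_{2m+1}^2\le\beta_m^2-\beta_{2m}^2$. We obtain

$$
\beta_{2m}^2\le t^2/2+\vartheta\beta_m^2,\qquad\vartheta=\frac{2C_3}{1+2C_3}<1 .
$$

Also $\beta_k^2\le C_3(t^2+k)$ by (3.5). Hence $\beta_{2^uk}^2\le Ct^2+C_3\vartheta^uk$. Fix $u$ with $C_3C_4\vartheta^u\le1/2$, and then fix $\delta_2$ to meet all the requirements above. By (3.6), $k\le Ct^2$, which is trivial if $k=0$. It follows that $\beta_k\le Ct$. The representation (3.3) with $m=k$ has the required properties. ∎

### 3.3 The error bound from the observed entries

Theorem 3.4 says nothing about the rows outside $I$ and the columns outside $J$. We now control all but very few of them.

**Theorem 3.5.** *W.h.p. the following holds for every $X$ of rank at most $r$. Put $\tau=\|X-X^*\|_\Omega/(nd)$. There are sets $I_0,J_0$ and matrices $A,B,Z$ such that (3.1) holds on $I_0^c\times J_0^c$, and*

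$$
\|A\|_{2,1}+\|B\|_{2,1}\le C\tau n,\qquad\operatorname{rank}Z\le C\tau^2,\qquad|I_0|+|J_0|\le C(\tau+\tau^2)\frac nd .
$$

*Proof.* Put $D=X-X^*$, $\alpha=\delta_0/64$ and $\eta=\min\{\eta_0/2,\alpha/(8K_1)\}$. Let $\delta\le\min\{\delta_2,\alpha/4,\eta^2\}$ be an absolute constant. One more requirement on $\delta$ appears in Step 3.

*Step 1: the initial representation.* Let $t=16\tau/\delta^2$. At most $\delta^2nd/16$ observed entries of $D$ exceed $t$. Since $\operatorname{rank}D\le2r$, Lemma 2.2 with $\kappa=\delta^2/4$ shows that at most $\delta^2n^2$ entries exceed $t$ altogether. Take $I,J,A,B,Z$ from Theorem 3.4.

The matrices $A_I$ and $B_J$ have at most $C\tau^2$ singular values above $\eta\sqrt n$. Project the corresponding right singular vectors out of $A$ and $B$, and absorb the change into $Z$. Now

$$
k:=\operatorname{rank}Z\le C\tau^2,\qquad\|A_I\|,\|B_J\|\le\eta\sqrt n,\qquad\|A_I\|_F,\|B_J\|_F\le C\tau\sqrt n .
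$$

Define

$$
\Phi=\sum_{i\notin I}\min\{|A_i|,1\}+\sum_{j\notin J}\min\{|B_j|,1\}\le n .
$$

Let $J'=J\cup\{j:|B_j|\le1\}$, and let $B'$ be $B$ with its rows outside $J'$ set to zero. Then

$$
\|B'\|\le2\eta\sqrt n,\qquad\|B'\|_F^2\le C\tau^2n+\Phi,\qquad n-|J'|\le\min\{\delta n,\Phi\}.
$$

Put $Y=D-LB^\top=A(R+B)^\top+Z$. For $i\notin I$, let $t_i$ be the $\lceil\delta_0n\rceil$-th largest of the numbers $|Y_{ij}|$, $j\in J'$. Lemma 3.3 gives a subspace $P$ of dimension at most $4k$ such that the component $A_i^\circ$ of $A_i$ orthogonal to $P$ satisfies $|A_i^\circ|\le K_1t_i$. For $i\in I$, set $A_i^\circ=A_i$. Then

$$
Y=Y'+A^\circ B^\top,\qquad Y'=A^\circ R^\top+Z',\qquad\operatorname{rank}Z'\le5k .
$$

*Step 2: the exceptional rows.* Let $I_0$ consist of those $i\notin I$ with $t_i>0$ for which fewer than $\alpha d$ indices $j\in\Omega_i\cap J'$ have $|Y_{ij}|>t_i/2$. Put $m=|I_0|$. Let $H$ have rows $A_i^\circ/t_i$ on $I_0$ and zero rows elsewhere.

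For $i\in I_0$ we have $\sum_j|\langle H_i,B'_j\rangle|\le2K_1\eta n\le\alpha n/4$. So at most $\alpha n$ of these terms reach $1/4$. By the choice of $t_i$, the set

$$
\mathcal T=\{(i,j):i\in I_0,\ |Y'_{ij}|>3t_i/4\}
$$

therefore has at least $\delta_0nm/2$ elements.

An index $(i,j)\in\mathcal T\cap\Omega$ satisfies $j\notin J'$, or $|\langle H_i,B'_j\rangle|\ge1/4$, or it is one of the fewer than $\alpha d$ indices in the definition of $I_0$. Bound the first two types by Lemma 2.1(c). This gives

$$
|\mathcal T\cap\Omega|\le3\alpha dm+C\sqrt{dm}\,\big(\sqrt\Phi+\|B'\|_F\big).
$$

On the other hand, Lemma 2.2 with $\kappa=\alpha$ gives $\delta_0dm/2\le4|\mathcal T\cap\Omega|+\alpha dm+Cnk$. Since $13\alpha\le\delta_0/4$, we conclude that

$$
d|I_0|\le C(\tau^2n+\Phi). \tag{3.7}
$$

*Step 3: the other rows.* Regard $\Omega\cap(I^c\times J^c)$ as a bipartite graph. By Lemma 2.1(c), any $m_1$ of its rows and $m_2$ of its columns span at most

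$$
(\delta d+C\sqrt d)\sqrt{m_1m_2}\le\delta d(m_1+m_2)
$$

edges. Repeatedly remove a vertex of least degree and assign to it its remaining edges. Each vertex receives at most $2\delta d$ edges.

Let $i\notin I\cup I_0$ and $t_i>0$. At least $\alpha d/2$ edges $(i,j)\in\Omega$ with $j\in J'$ are not assigned to $i$ and satisfy

$$
t_i/2<|Y_{ij}|\le|D_{ij}|+|\langle L_i,B_j\rangle| .
$$

Sum this inequality over all these edges and all such $i$. The terms $|D_{ij}|$ contribute at most $\tau nd$. By Lemma 2.1(b), a column $j\in J$ contributes at most $Cd|B_j|$ to the other terms. A column $j\in J'\setminus J$ occurs only through edges assigned to it, so it contributes at most $C\sqrt\delta\,d|B_j|$, with a constant independent of $\delta$. Therefore

$$
\sum_{i\notin I\cup I_0}|A_i^\circ|\le C\tau n+C_5\sqrt\delta\,\Phi, \tag{3.8}
$$

where $C_5$ does not depend on $\delta$. We require $C_5\sqrt\delta\le1/8$.

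*Step 4: conclusion.* The transposed argument produces $J_0$ and $B^\circ$ satisfying the analogues of (3.7) and (3.8). We claim that $\Phi\le C\tau n$.

If $k\ge1$ or $\tau\ge1$, then $\tau\ge c$, and the claim follows from $\Phi\le n$. Otherwise $A^\circ=A$ and $B^\circ=B$, so (3.7) and (3.8) give

$$
\Phi\le C\tau n+\Phi/4+C\Phi/d .
$$

Since $d$ is large, the claim follows again.

Finally, replacing $A,B$ by $A^\circ,B^\circ$ in (3.1) raises the rank of $Z$ by at most $8k$. Set the rows of $A^\circ$ in $I_0$ and those of $B^\circ$ in $J_0$ to zero. The stated bounds follow from (3.7), (3.8) and $\|A_I\|_{2,1}+\|B_J\|_{2,1}\le C\tau n$. ∎

**Corollary 3.6.** *W.h.p., every $X$ of rank at most $r$ satisfies*

$$
\|X-X^*\|_\Omega\ge c\min\{p\|X-X^*\|_1,\ d^2\}.
$$

*Proof.* Suppose $\tau nd\le cd^2$ with $c$ small. In Theorem 3.5 we then have $Z=0$ and $I_0=J_0=\emptyset$. With $a=\|A\|_{2,1}+\|B\|_{2,1}$, it follows that $\|X-X^*\|_1\le2na+a^2\le C\tau n^2$. ∎

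## 4 The threshold for global optimality

Put

$$
\mu=\frac{c_0d}{\sqrt r\,\lambda},\qquad\phi(s)=\min\{|s|,\mu\}.
$$

If $\|E\|_\infty\le\mu$ and $D=X-X^*$, then $|D_e-E_e|-|E_e|\ge|D_e|-2\phi(D_e)$. Hence

$$
F(X)-F(X^*)\ge\|D\|_\Omega-2\sum_{e\in S}\phi(D_e). \tag{4.1}
$$

We must show that $\phi(D)$ cannot concentrate on $S$.

### 4.1 The effect of the outliers

For $K\ge2$, $\theta\in(0,1)$ and $\tau>0$, let $\mathcal D_\tau$ be the set of pairs $(Q,Z)$ with $Q=AR^\top+LB^\top+N$ and

$$
\begin{gathered}
\sqrt\ell\,(\|A\|_{2,1}+\|B\|_{2,1})+\|N\|_*\le\theta\tau n\sqrt d,\\
\|Q\|_\Omega+\sum_{e\in\Omega}\phi(Z_e)\le K\tau nd,\qquad\operatorname{rank}Z\le K\min\{\tau^2,r\}.
\end{gathered}\tag{4.2}
$$

**Lemma 4.1.** *Fix $K$ and $\theta$. W.h.p., for all $\tau>0$ and all $(Q,Z)\in\mathcal D_\tau$,*

$$
\Big|\sum_{e\in\Omega}(1_S(e)-\varepsilon)\,\phi(Q_e+Z_e)\Big|\le C\theta\tau nd,
$$

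*where $C$ does not depend on $K$ or $\theta$.*

*Proof.* Condition on $L,R,\Omega$ satisfying Lemma 2.1(a), (c) and the bounds on $\Omega_i,\Omega^j$ in (b). For $\tau>n^2$, the bound follows from $\phi\le\mu\le n$. For $\tau\le n^{-3}$, we have $Z=0$ and $\phi(Q_e)=|Q_e|$ on $\Omega$, so scaling reduces the claim to $\tau=n^{-3}$. The sets $\mathcal D_\tau$ increase with $\tau$. It thus suffices to treat $O(\log n)$ dyadic values of $\tau$. Fix one.

Let $b=(1+K/\theta)\mu$ and $\bar Z=\operatorname{clip}_bZ$. The numbers $\phi(Q_e+Z_e)$ and $\phi(Q_e+\bar Z_e)$ agree unless $|Q_e|>K\mu/\theta$. So replacing $Z$ by $\bar Z$ changes the sum by at most $\theta\tau nd$. By (T3) and Markov's inequality, it remains to bound the $L^q$ norms of $\sup|\langle\mathcal E,Q\rangle|$ and $\sup|\langle\mathcal E,\bar Z\rangle|$ by $C\theta\tau nd$.

By Lemma 2.1(b), the rows of $\mathcal ER$ and $\mathcal E^\top L$ are $C\sqrt d$-subgaussian vectors in $\mathbb R^r$. The largest of their norms therefore has $L^q$ norm at most $C\sqrt{d\ell}$. By (T4), $\|\mathcal E\|$ has $L^q$ norm at most $C\sqrt d$. The first line of (4.2) now gives the bound for $Q$.

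Let $k=\lfloor K\min\{\tau^2,r\}\rfloor$. If $k=0$, there is nothing more to prove. Otherwise let $\mathcal N$ be the number of sets $\mathcal T=\{e\in\Omega:Z_e>u\}$ with $\operatorname{rank}Z\le k$ and $u\in\mathbb R$. By (T1) and the inequality $\log(e+d/k)\le C\lambda+\sqrt{r/k}$,

$$
q+\log\mathcal N\le Cnk\log(e+d/k)\le C_Kn\tau\sqrt r\,\lambda .
$$

For $s>0$, put $\Xi=\max_{\mathcal T}\big(|\sum_{e\in\mathcal T}\mathcal E_e|-s|\mathcal T|\big)\ge0$. Hoeffding's lemma gives $\mathbb Ee^{s\Xi}\le2\mathcal N$, so $\|\Xi\|_{L^q}\le C(q+\log\mathcal N)/s$. Integrating over the level sets of $Z$ and $-Z$ gives

$$
|\langle\mathcal E,\bar Z\rangle|\le s\|\bar Z\|_\Omega+2b\,\Xi\le s(1+K/\theta)K\tau nd+2b\,\Xi .
$$

Choose $s$ so that the first term equals $\theta\tau nd$. The second has $L^q$ norm at most $C_{K,\theta}\,\mu n\tau\sqrt r\lambda=C_{K,\theta}\,c_0\tau nd$. This is at most $\theta\tau nd$ for small $c_0$. ∎

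### 4.2 The characterization of the global solution

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2)$ there are $c_0,C_0>0$ such that, under (2.1), both of the following hold for Example 1.1 with probability at least $1-n^{-2}$.*

*(i) For every $E$ supported on $S$ with*

$$
\|E\|_\infty\le\frac{c_0\,d}{\sqrt r\,\log(d/r)},
$$

*and every $X$ of rank at most $r$,*

$$
F(X)-F(X^*)\ge\frac{1-2\varepsilon}2\|X-X^*\|_\Omega\ge c(1-2\varepsilon)\min\{p\|X-X^*\|_1,\ d^2\}. \tag{4.3}
$$

*In particular, $X^*$ is the unique global solution of (1.1).*

*(ii) For every $E$ supported on $S$ with $|E_e|\ge32d/(\varepsilon\sqrt r)$ for all $e\in S$,*

$$
\inf_{X\in\mathcal M}F(X)\le F(X^*)-2nd\sqrt r .
$$

*Proof.* (i) The second inequality in (4.3) is Corollary 3.6. For the first, put $D=X-X^*$ and $\tau=\|D\|_\Omega/(nd)$. We show that for any fixed $\theta\in(0,1)$,

$$
\sum_{e\in S}\phi(D_e)\le(\varepsilon+C\theta)\,\tau nd. \tag{4.4}
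$$

The assertion then follows from (4.1) on choosing $4C\theta\le1-2\varepsilon$.

The case $\tau=0$ is trivial. If $\tau\ge\sqrt r$, then $(0,D)\in\mathcal D_\tau$ and Lemma 4.1 applies. So let $0<\tau<\sqrt r$. Take $A,B,Z,I_0,J_0$ from Theorem 3.5, and let $a=C\tau n$ be its bound on $\|A\|_{2,1}+\|B\|_{2,1}$. The difficulty is the product $AB^\top$.

We first arrange that $\|AB^\top\|_1\le na$. The matrix $\Sigma=\sum_{B_j\ne0}B_jB_j^\top/|B_j|$ has trace at most $a$. Its spectral projection $\Pi$ for eigenvalues above $n^2/a$ has rank at most $a^2/n^2\le C\tau^2$. By the Cauchy–Schwarz inequality,

$$
\|B(\mathrm{Id}-\Pi)x\|_1\le\sqrt a\,\big|\Sigma^{1/2}(\mathrm{Id}-\Pi)x\big|\le n|x| .
$$

Replace $B$ by $B(\mathrm{Id}-\Pi)$ and absorb the change into $Z$. The bounds of Theorem 3.5 persist, and now $\|AB^\top\|_1\le na$.

Next we truncate the product. Let $\nu=\kappa^2d$, where $\kappa\in(0,1)$ will depend only on $\theta$. With the convention $0/0=0$, define

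$$
W_{ij}=\min\{|A_i||B_j|,\nu\},\qquad N_{ij}=\frac{\langle A_i,B_j\rangle}{|A_i||B_j|}\,W_{ij}.
$$

The entry $W_{ij}$ is the inner product in $L^2(0,\infty)$ of $1_{[0,|A_i|]}$ and $|B_j|1_{[0,\nu/|B_j|]}$. These functions have squared norms $|A_i|$ and $\nu|B_j|$. Tensoring them with the unit vectors along $A_i$ and $B_j$ gives a factorization of $N$ with the same norms. Hence

$$
\|W\|_*,\ \|N\|_*\le\sqrt\nu\,a .
$$

Put $Q=AR^\top+LB^\top+N$. The first line of (4.2) holds if $\kappa$ is small and $C_0$ is large. Lemma 2.1(b), (c) and $\|N\|_1\le na$ give $\|Q\|_\Omega\le C\tau nd$.

Let $\mathcal B$ be the set of observed indices with $i\in I_0$, or $j\in J_0$, or $W_{ij}=\nu$. On $\Omega\setminus\mathcal B$ we have $D=Q+Z$. By Lemma 2.1,

$$
|\mathcal B|\le2d(|I_0|+|J_0|)+\frac{pa^2+C\sqrt{d\nu}\,a}\nu\le C_\kappa n(\tau+\tau^2)\le2C_\kappa n\tau\sqrt r .
$$

Thus $\mu|\mathcal B|\le\theta\tau nd$ for small $c_0$. It follows that

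$$
\sum_{e\in\Omega}\phi(Z_e)\le\|D\|_\Omega+\|Q\|_\Omega+\mu|\mathcal B|\le C\tau nd .
$$

So $(Q,Z)\in\mathcal D_\tau$ for an absolute constant $K$. Moreover, $\phi(D)$ and $\phi(Q+Z)$ differ on $\Omega$ by at most $\theta\tau nd$ in total. Lemma 4.1 now gives (4.4).

(ii) Let $m=\lfloor1/p\rfloor$. Choose disjoint sets of rows $I_1,\dots,I_r$ of size $m$, which is possible because $r\le d$. Call a pair $(s,j)$ isolated if $I_s\times\{j\}$ contains exactly one observed index and this index lies in $S$. These $nr$ events are independent, each with probability

$$
m\varepsilon p(1-p)^{m-1}\ge\varepsilon/(2e).
$$

So w.h.p. at least $\varepsilon nr/8$ pairs are isolated.

For each isolated pair, let $X$ be constant on $I_s\times\{j\}$ and equal to the value observed there. Set $X=0$ elsewhere. The rows in each $I_s$ coincide, so $\operatorname{rank}X\le r$. The matrix $X$ fits the isolated outliers exactly and vanishes at all other observed indices. Lemma 2.1(a), (c) give $\|X^*\|_\Omega\le2nd\sqrt r$. Therefore

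$$
F(X)\le\|X^*\|_\Omega+\|E\|_1-\frac{\varepsilon nr}8\cdot\frac{32d}{\varepsilon\sqrt r}\le F(X^*)-2nd\sqrt r .
$$

Since $X$ lies in the closure of $\mathcal M$, the proof is complete. ∎

**Remark 4.3.** The instances of [2] have $3\%$ outliers, exponentially distributed with mean $10$. For such outliers $\|E\|_\infty\le50\log n$ w.h.p. Since $d/(\sqrt r\lambda)\ge\sqrt d/2$, part (i) applies once $d\ge C(r+\log^2n)$ and $r\le c\sqrt n$. In this range the question of [2] has a positive answer. Our constants are too large to certify the particular instances tabulated there.

**Remark 4.4.** Let $E$ be arbitrary. Replacing $E$ by $\operatorname{clip}_\mu E$ does not change $F(X)-F(X^*)$ as long as $\|P_\Omega(X-X^*)\|_\infty\le\mu$. So (4.3) holds on this set for all outlier values. In case (ii), $X^*$ is therefore still a sharp local solution, and no local optimality condition can detect the threshold.

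**Remark 4.5.** If $d\le(r+\log n)/4$, then with probability tending to one some row has fewer than $r$ observed entries. In that case $X^*$ is not the unique solution even for $E=0$. The sample size in Theorem 4.2 thus has the optimal order. By (1.2), so does the cap $d^2$ in (4.3), whenever some entry is unobserved.

## 5 Riemannian augmented Lagrangian method

Throughout this section we work in the setting of Theorem 4.2(i). Write $g(X)=P_\Omega(X-M)\in\mathbb R^\Omega$. The first consequence is a global, primal counterpart of the robust isolated calmness studied in [2].

**Proposition 5.1.** *If $\|b\|_1\le c(1-2\varepsilon)d^2$, then $\|g(X)-b\|_1$ attains its minimum over the matrices of rank at most $r$. Every such matrix that is at least as good as $X^*$ satisfies*

$$
p\|X-X^*\|_1\le C\|b\|_1/(1-2\varepsilon).
$$

*Proof.* Such an $X$ has $F(X)-F(X^*)\le2\|b\|_1$, so (4.3) gives the estimate. The relevant level set is therefore compact. ∎

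Up to a term independent of $X$, the augmented Lagrangian of [2] is

$$
\mathcal L_\rho(X,y)=\min_u\Big\{\|g(X)-u\|_1+\langle y,u\rangle+\frac\rho2|u|^2\Big\}.
$$

The exact Riemannian ALM takes

$$
X^{k+1}\in\operatorname*{argmin}_{X\in\mathcal M}\mathcal L_{\rho_k}(X,y^k),\qquad y^{k+1}=y^k+\rho_ku^{k+1}, \tag{5.1}
$$

where $u^{k+1}$ attains the inner minimum. Let $\Pi_X$ be the projection onto $T_X\mathcal M$, and let $\mathcal C=\partial\|\cdot\|_1(g(X^*))$. The multiplier set at $X^*$ is

$$
\Lambda=\{y\in\mathcal C:\Pi_{X^*}y=0\}.
$$

Local rates for the ALM with nonunique multipliers are known [10, 14, 30], and the estimates below follow the usual error bound argument. What Theorem 4.2 adds is that no hypothesis remains to be verified and that the subproblems need not be localized.

**Theorem 5.2.** *The set $\Lambda$ is a polytope of dimension at least $nd/4-2nr>0$, so M-SRCQ fails at $X^*$. Nevertheless there are $\bar\rho$ and $\bar c\le\bar\rho/2$, depending on the instance, with the following property. For any $y^0\in[-1,1]^\Omega$ and any $\rho_k\ge\bar\rho$, the iteration (5.1) is well defined, and for all $k\ge0$,*

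$$
\|X^{k+1}-X^*\|_F+\operatorname{dist}(y^{k+1},\Lambda)\le\frac{\bar c}{\rho_k}\operatorname{dist}(y^k,\Lambda).
$$

*Proof.* By (4.3), $\max_{y\in\mathcal C}\langle y,\xi\rangle>0$ for every nonzero $\xi\in T_{X^*}\mathcal M$. So $0$ is an interior point of $\Pi_{X^*}\mathcal C$ in the tangent space, and $\Lambda$ meets the relative interior of $\mathcal C$. The dimension bound follows from $\dim\mathcal C\ge|\Omega\setminus S|\ge nd/4$. Since M-SRCQ implies uniqueness of the multiplier [2], it fails.

In the rest of the proof, constants may depend on the instance. For $y\in[-1,1]^\Omega$ we have

$$
F-2|\Omega|/\rho\le\mathcal L_\rho(\cdot,y)\le F .
$$

By (4.3), for large $\rho$ the minimizers of $\mathcal L_\rho(\cdot,y)$ on $\mathcal M$ exist and lie within $C/\rho$ of $X^*$. Write $D=X^{k+1}-X^*$ and $u=u^{k+1}$. The optimality conditions are

$$
y^{k+1}\in\partial\|\cdot\|_1\big(g(X^{k+1})-u\big),\qquad\Pi_{X^{k+1}}y^{k+1}=0. \tag{5.2}
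$$

In particular $y^{k+1}\in[-1,1]^\Omega$ and $|u|\le C/\rho_k$. Since $X^{k+1}$ minimizes $\|g(\cdot)-u\|_1$ on $\mathcal M$, Proposition 5.1 gives $\|D\|_F\le C|u|$.

Let $\bar y$ be the point of $\Lambda$ nearest to $y^k$. It is normal to $\mathcal M$ at $X^*$, so $|\langle\bar y,D\rangle|\le C\|D\|_F^2$. Compare $(X^{k+1},u)$ with $(X^*,0)$ and use the subgradient inequality for $\bar y$. This gives

$$
\frac{\rho_k}2|u|^2\le|y^k-\bar y|\,|u|+C|u|^2 .
$$

Hence $|u|\le4\operatorname{dist}(y^k,\Lambda)/\rho_k$ for large $\bar\rho$.

For large $\bar\rho$, the vector $g(X^{k+1})-u$ has the same sign as $g(X^*)$ wherever the latter is nonzero. So (5.2) gives $y^{k+1}\in\mathcal C$ and $\|\Pi_{X^*}y^{k+1}\|_F\le C\|D\|_F$. Hoffman's error bound for linear systems [17] yields $\operatorname{dist}(y^{k+1},\Lambda)\le C\|D\|_F$. Combining these estimates and enlarging $\bar\rho$ completes the proof. ∎

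**Remark 5.3.** Theorem 5.2 concerns globally solved subproblems. It does not assert that they can be solved in polynomial time.

## 6 Conclusion

For random instances of (1.1) at the optimal sample size, the ground truth is the unique global solution until the outliers reach about $d/\sqrt r$. Beyond that size it is only a local solution. Below the threshold, the global solution is robustly isolated calm under perturbations of the data, and the exact Riemannian ALM converges linearly although the multipliers are not unique.

Several questions remain open. The two bounds in Theorem 4.2 differ by the factor $\log(d/r)$ when the oversampling rate grows. This factor enters only through the count of level sets in Lemma 4.1. The restriction $r\le c_0\sqrt n$ comes mainly from Lemma 3.1, and we do not know whether it is necessary. Our proofs also use the Gaussian distribution of the factors, and the threshold for general incoherent matrices is unknown.

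## References

1. Bandeira, A.S., van Handel, R.: Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44 (2016)
2. Bao, C., Ding, C., Zhou, Y.: On the robust isolated calmness of a class of nonsmooth optimizations on Riemannian manifolds and its applications. arXiv:2208.07518
3. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. 41 (2012)
4. Cambier, L., Absil, P.-A.: Robust low-rank matrix completion by Riemannian optimization. SIAM J. Sci. Comput. 38 (2016)
5. Candès, E.J., Li, X., Ma, Y., Wright, J.: Robust principal component analysis? J. ACM 58 (2011)
6. Charisopoulos, V., Chen, Y., Davis, D., Díaz, M., Ding, L., Drusvyatskiy, D.: Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. Found. Comput. Math. 21 (2021)
7. Cherapanamjeri, Y., Gupta, K., Jain, P.: Nearly optimal robust matrix completion. ICML (2017)
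8. Davenport, M.A., Plan, Y., van den Berg, E., Wootters, M.: 1-bit matrix completion. Inf. Inference 3 (2014)
9. Fattahi, S., Sojoudi, S.: Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. J. Mach. Learn. Res. 21 (2020)
10. Fernández, D., Solodov, M.V.: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. 22 (2012)
11. Gillis, N., Vavasis, S.A.: On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. Math. Oper. Res. 43 (2018)
12. Gong, P., Lai, L., Ma, J.: Certifying optimality in nonconvex robust PCA. arXiv:2601.21333
13. Goreinov, S.A., Tyrtyshnikov, E.E.: The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. 280 (2001)
14. Hang, N.T.V., Sarabi, M.E.: Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems. SIAM J. Optim. 31 (2021)
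15. Hariri, E.: Optimal matrix completion. arXiv:2611.40571
16. Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69 (1995)
17. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952)
18. Ke, Q., Kanade, T.: Robust $L_1$ norm factorization in the presence of outliers and missing data by alternative convex programming. CVPR (2005)
19. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
20. Li, X.: Compressed sensing and matrix completion with constant proportion of corruptions. Constr. Approx. 37 (2013)
21. Li, X., Zhu, Z., So, A.M.-C., Vidal, R.: Nonconvex robust low-rank matrix recovery. SIAM J. Optim. 30 (2020)
22. Ma, J., Fattahi, S.: Can learning be explained by local optimality in robust low-rank matrix recovery? arXiv:2302.10963
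23. Pimentel-Alarcón, D.L., Boston, N., Nowak, R.D.: A characterization of deterministic sampling patterns for low-rank matrix completion. IEEE J. Sel. Top. Signal Process. 10 (2016)
24. Pollack, R., Roy, M.-F.: On the number of cells defined by a set of polynomials. Mathematika 40 (1993)
25. Srebro, N., Alon, N., Jaakkola, T.: Generalization error bounds for collaborative prediction with low-rank matrices. NIPS (2004)
26. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
27. Wang, T., Wei, K.: Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446
28. Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133 (1968)
29. Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., Zhou, B.: Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894
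30. Zhou, Y., Ding, C., Zhang, Y.: Strong variational sufficiency of nonsmooth optimization problems on Riemannian manifolds. arXiv:2308.06793
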